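# Multiplicity of saddle points in smooth regularizations of cardinality-constrained optimization problems with relaxed sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Scholtes-type regularization of a cardinality-constrained optimization problem with $n$ variables and sparsity $s$, one nondegenerate M-stationary point may split into $\binom{n-1}{s}$ Karush-Kuhn-Tucker points. We ask how far this multiplicity can be lowered if limit points may have $d\ge s$ nonzero entries. We admit smooth regularizations with any number of auxiliary variables. They have to satisfy the linear independence constraint qualification and boundedness conditions, lift the $s$-sparse vectors continuously, have $d$-sparse M-stationary limits, and preserve nondegeneracy. For $s\le d\le 2s$ and $n>5s$, the least multiplicity in this class is $\binom{n-2(d-s)-1}{2s-d}$ up to a factor of at most $3^s$. For $n\ge 3s^2$ and $d<n$, multiplicity one is possible if and only if $d\ge 2s$. The lower bound comes from a weighted Morse inequality. For every $s\le d\le 2s$ with $d<n$, an explicit Scholtes-type regularization satisfies this inequality with equality.

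## 1 Introduction

Optimization problems with combinatorial constraints are often replaced by a one-parameter family of nonlinear programs, as proposed by Scholtes [1] for complementarity constraints. The usual convergence theorem says that the Karush-Kuhn-Tucker (KKT) points of these programs accumulate at stationary points of the original problem. It does not say how many of them accumulate at the same point.

We study this number for cardinality-constrained optimization problems
$$
\mathrm{CCOP}(s):\quad \min_x\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s .
$$
Here $\|x\|_0$ is the number of nonzero entries of $x\in\mathbb R^n$, and $f$, $h=(h_p,p\in P)$, $g=(g_q,q\in Q)$ are of class $C^2$. A continuous reformulation of this problem was given in [2], and its Scholtes-type regularization was analyzed in [3, 4]. Lämmel and Shikhman [7] consider the variant
$$
\begin{array}{rl}
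\mathcal S(t):\quad \min\limits_{x,y}\ f(x)+c^Ty\quad\text{s.t.}& h(x)=0,\quad g(x)\ge0,\quad \sum_{i=1}^n y_i\ge n-s,\\[2pt]
& -t\le x_iy_i\le t,\quad 0\le y_i\le 1+\varepsilon,\quad i=1,\dots,n,
\end{array}
$$
where the $c_i$ are positive and distinct, and $0<\varepsilon\le 1/(n-s)$.

By [6, Theorem 2], a nondegenerate M-stationary point with $k$ nonzero entries generates $\binom{n-k-1}{s-k}$ T-stationary points of the limiting problem $t=0$. By [7, Theorem 4], under a generic condition each of them persists as a KKT point of $\mathcal S(t)$ with the same index. This multiplication of saddle points is named in [7] as a main obstacle to global optimization by the Scholtes-type method. The same binomial coefficient counts the cells attached to a lower level set of $\mathrm{CCOP}(s)$ itself, see [5]. Later work treats indices and uniqueness of KKT points for complementarity constraints [8, 9], and convergence of general penalty and regularization methods for cardinality constraints [10].

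We want to know how much of this multiplication any other regularization can avoid. As is common in sparse approximation, see e.g. [11], we allow the sparsity to be relaxed. The regularization must keep all $s$-sparse vectors, but its limit points may have $d=s+r$ nonzero entries, where $d<n$. For $r>0$ the cell count of [5] no longer yields an obstruction, because the $(s-1)$-skeleton of a simplex is null-homotopic in its $(d-1)$-skeleton.

Definition 2 makes the admissible class precise. Besides the linear independence constraint qualification (LICQ) and boundedness conditions, we require a continuous lift of the $s$-sparse vectors and convergence to M-stationary points of $\mathrm{CCOP}(d)$. Neither the form of the constraints nor the number of auxiliary variables is restricted.

Our first result concerns the objective $f(x)=\frac12\|x-a\|^2$, where all $a_i\neq0$. Suppose that the KKT points near the M-stationary points are nondegenerate. Let $N(S)$ count those of index $s$ near the M-stationary point with support $S$. Then, for small $t$,
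$$
\sum_{|S|\le r}\binom{d-|S|}{s}N(S)\ \ge\ \binom{n-r-1}{s}. \tag{1}
$$

Our second result is a construction for $s\le d\le 2s$. We replace the summation constraint of $\mathcal S(t)$ by one smooth convex constraint and adapt the constants. The new scheme attains equality in (1). It generates at most $\binom{n-2r-1}{2s-d}$ KKT points from each nondegenerate M-stationary point, all with the index of that point.

Together, these results show that for fixed $s\le d\le 2s$ the least multiplicity has the order $n^{2s-d}$. Each additional nonzero entry saves one factor of $n$, and the multiplication stops at $d=2s$.

Several ideas come from combinatorics. The coefficient system in the proof of (1) is modelled on skeletal rigidity [12] and on weights on polytopes [13]. For $d=s+1$, the analogue of (1) for Betti numbers of links in a simplicial complex follows from the Euler relations in [14, Section 2]. Our construction uses Gale's description of the faces of cyclic polytopes by adjacent pairs [15], the interval partition of a shelling [16], and the spread sets known from monomial ideals [17]. The substitution $\tau=\sqrt t$ in the proof of Theorem 3 follows [7].

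Section 2 introduces the class of regularizations. Section 3 proves (1). Section 4 contains the construction and the resulting bounds on the multiplicity.

Throughout, $1\le s\le d<n$, $r=d-s$, and $[n]=\{1,\dots,n\}$. For $a\in\mathbb R^n$ and $S\subset[n]$, the vector $a_S$ agrees with $a$ on $S$ and vanishes elsewhere. We write $\mathcal N(y)=\{i\mid y_i=0\}$, and $e_i$ are the coordinate vectors. Smooth means $C^\infty$. Limits $t\to0$ are taken along sequences. Homology is singular with real coefficients.

## 2 Smooth regularizations

We first recall the stationarity concept for the original problem. Let $Q_0(\bar x)$ be the set of active inequality constraints at $\bar x$.

**Definition 1 (Nondegenerate M-stationary point, cf. [2, 5]).** A feasible point $\bar x$ of $\mathrm{CCOP}(d)$ with support $S$ is *M-stationary* if there are multipliers $\bar\lambda_p$, $p\in P$, and $\bar\mu_q\ge0$, $q\in Q_0(\bar x)$, such that $\bar\xi=\nabla L(\bar x)$ vanishes on $S$, where
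$$
L=f-\sum_{p\in P}\bar\lambda_ph_p-\sum_{q\in Q_0(\bar x)}\bar\mu_qg_q .
$$
It is *nondegenerate* if

- NDM1: the vectors $\nabla h_p(\bar x)$, $p\in P$, $\nabla g_q(\bar x)$, $q\in Q_0(\bar x)$, and $e_i$, $i\notin S$, are linearly independent,
- NDM2: $\bar\mu_q>0$ for all $q\in Q_0(\bar x)$,
- NDM3: $\bar\xi_i\ne0$ for all $i\notin S$,
- NDM4: the restriction of $D^2L(\bar x)$ to the orthogonal complement $\mathcal T_{\bar x}$ of the vectors in NDM1 is nonsingular.

If this restriction has $QI$ negative eigenvalues, the *M-index* of $\bar x$ is $QI+d-|S|$.

In [5], NDM3 is imposed only for $|S|<d$. Imposing it always corresponds to the generic condition NDT6 of [7].

As usual, a KKT point of a nonlinear program is nondegenerate if LICQ and strict complementarity hold, and the Hessian of the Lagrange function is nonsingular on the tangent space. The number of negative eigenvalues there is its quadratic index.

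**Definition 2 ($(s,d)$-regularization).** For $t>0$, let $Z_t\subset\mathbb R^n\times\mathbb R^{m_t}$ be given by finitely many smooth equality and inequality constraints, and let $\phi_t$ be a smooth function. Both are independent of $f,h,g$. The family
$$
\mathcal P(t):\quad \min_{x,y}\ f(x)+\phi_t(x,y)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0,\quad (x,y)\in Z_t
$$
is an *$(s,d)$-regularization* if the following conditions hold.

- A1: LICQ holds on $Z_t$, $\phi_t\ge0$ on $Z_t$, and all lower level sets of $\|x\|+\phi_t(x,y)$ on $Z_t$ are compact.
- A2: For every compact set of $s$-sparse vectors there is a constant $C$ such that, for all small $t$, some continuous map $x\mapsto y_t(x)$ on this set satisfies $(x,y_t(x))\in Z_t$ and $\phi_t(x,y_t(x))\le C$.
- A3: If $(x^t,y^t)\in Z_t$, $x^t\to\bar x$, and $\phi_t(x^t,y^t)$ is bounded for $t\to0$, then $\|\bar x\|_0\le d$.
- A4: Let $f$ be smooth and $P=Q=\emptyset$. If $(x^t,y^t)$ are KKT points of $\mathcal P(t)$ and $x^t\to\bar x$ for $t\to0$, then $\phi_t(x^t,y^t)$ is bounded and $\bar x$ is M-stationary for $\mathrm{CCOP}(d)$.

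Conditions A2 and A3 place the limit of the regularization between the $s$-sparse and the $d$-sparse vectors. Condition A4 is the usual convergence theorem. The boundedness requirements on $\phi_t$ hold automatically if $\phi_t$ is uniformly bounded on $Z_t$, as it is for $\mathcal S(t)$.

**Definition 3 (Multiplicity).** An $(s,d)$-regularization has *multiplicity at most $k$* if the following holds for all $f,h,g$. Every nondegenerate M-stationary point of $\mathrm{CCOP}(d)$ has a neighborhood $U$ such that, for all small $t$, the KKT points of $\mathcal P(t)$ with $x\in U$ are nondegenerate and at most $k$ in number. We denote by $\mathfrak m(n,s,d)$ the least $k$ for which such a regularization exists.

The next lemma supplies examples.

**Lemma 1 (Scholtes-type and penalty schemes).** *Let $Y=\{y\in\mathbb R^n\mid y\ge0,\ G_j(y)\le0,\ j\in J\}$, with finitely many smooth $G_j$, be compact and convex and satisfy LICQ. Suppose that $|\mathcal N(y)|\le d$ on $Y$, and that every $s$-element set is contained in $\mathcal N(y)$ for some $y\in Y$. Let $c\ge0$. Then both of the following are $(s,d)$-regularizations:*

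*a) $Z_t=\{(x,y)\mid y\in Y,\ -t\le x_iy_i\le t,\ i\in[n]\}$ and $\phi_t=c^Ty$,*

*b) $Z_t=\mathbb R^n\times Y$ and $\phi_t=c^Ty+\frac1{2t}\sum_i x_i^2y_i^2$.*

*Proof.* If $x_iy_i=\pm t$ is active, then $y_i\ne0$, and no other active constraint involves $x_i$. Hence LICQ is inherited from $Y$, and A1 follows. In the situation of A3, every accumulation point $\bar y$ of $y^t$ satisfies $\bar x_i\bar y_i=0$ for all $i$. Thus $\|\bar x\|_0\le|\mathcal N(\bar y)|\le d$.

For A2, choose for each $s$-element set $S$ a point $y^S\in Y$ vanishing on $S$. The open sets $\{x\mid |x_i|<\delta,\ i\notin S\}$ cover the $s$-sparse vectors. Take a subordinate partition of unity $\chi_S$ and put $y(x)=\sum_S\chi_S(x)y^S\in Y$. Then $y_i(x)=0$ whenever $|x_i|\ge\delta$. For small $\delta=\delta(t)$ we get $|x_iy_i(x)|\le\min\{t,1\}$, which gives A2 in both cases.

For A4, put $\xi=\nabla f(x)$ and $\zeta=c+\sum_j\kappa_j\nabla G_j(y)$, where $\kappa_j$ is the multiplier of $G_j$. In both cases the KKT equations have the form
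$$
\xi_i=-\eta_iy_i,\qquad \zeta_i=\nu_i-\eta_ix_i,\qquad \nu_i\ge0,\qquad \nu_iy_i=0, \tag{2}
$$
with $\eta_i=x_iy_i/t$ in case b). They imply
$$
x_i\xi_i=y_i\zeta_i=-\eta_ix_iy_i. \tag{3}
$$
In case b) this shows that $x_i^2y_i^2/t$ is bounded. So $\phi_t(x^t,y^t)$ is bounded in both cases, and we may assume $y^t\to\bar y$ with $\bar x_i\bar y_i=0$ for all $i$. For $i\notin\mathcal N(\bar y)$, (3) gives $\zeta_i\to0$. By LICQ at $\bar y$, the multipliers $\kappa_j$ are therefore bounded, and so is $\zeta$. For $\bar x_i\ne0$ we conclude that $\xi_i=y_i\zeta_i/x_i\to0$. ∎

In particular, $\mathcal S(t)$ is an $(s,s)$-regularization. LICQ for its polytope $Y$ is verified in the proof of [6, Theorem 1].

From the Morse theory of nonlinear programs we need only the following standard consequence of the deformation and cell-attachment theorems.

**Theorem 1 (Morse inequality, [18]).** *Let $Z$ be given by finitely many smooth constraints satisfying LICQ, and let $\Phi$ be smooth. Put $Z^b=\{z\in Z\mid\Phi(z)\le b\}$. Let $b'<b$ and let $Z^b$ be compact. Suppose that the KKT points with values in $[b',b]$ are nondegenerate and that none has the value $b'$ or $b$. Then at least $\dim H_j(Z^b,Z^{b'})$ of them have quadratic index $j$.*

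## 3 Weighted Morse inequality

We begin with a statement about coverings. In the application, $X_i^k$ will be a region where the $i$-th entry of $x$ is far from zero, and the threshold for this decreases with $k$.

For $k=0,\dots,r+1$, let $X^k$ and $X^k_1,\dots,X^k_n\subset X^k$ be open subsets of a topological space. Assume $X^k\subset X^{k+1}$ and $X^k_i\subset X^{k+1}_i$. Let $X^k_{\ge j}$ be the set of points of $X^k$ lying in at least $j$ of the sets $X_i^k$. Put
$$
K=\{u\in[0,1]^n\mid\|u\|_0\le s\}.
$$

**Lemma 2 (Covering inequality).** *Suppose that*

*(i) there is a continuous map $\iota:K\to X^0$ with $\iota(u)\in X^0_i$ whenever $u_i=1$,*

*(ii) $X^{r+1}_{\ge d+1}=\emptyset$.*

*Let $\beta_k$ be the rank of the map $H_s(X^k_{\ge k},X^k_{\ge k+1})\to H_s(X^{k+1}_{\ge k},X^{k+1}_{\ge k+1})$ induced by inclusion. Then*
$$
\sum_{k=0}^r\binom{d-k}{s}\beta_k\ \ge\ \binom{n-r-1}{s}.
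$$

*Proof.* We define a homology with varying coefficients and estimate the rank of one map from both sides.

**Step 1.** Let $v_i=(1,i,\dots,i^{d-1})^T\in\mathbb R^d$ for $i\in[n]$. Any $d$ of these vectors are linearly independent. For $|S|\le d$ put
$$
W_S=\Lambda^s\mathbb R^d\Big/\sum_{i\in S}v_i\wedge\Lambda^{s-1}\mathbb R^d\ \cong\ \Lambda^s\big(\mathbb R^d/\operatorname{span}\{v_i\mid i\in S\}\big).
$$
Then $\dim W_S=\binom{d-|S|}{s}$, which vanishes for $|S|>r$.

The label $S^k(\sigma)$ of a singular simplex $\sigma$ in $X^k$ is the set of those $i$ for which the image of $\sigma$ lies in $X_i^k$. By (ii), labels have at most $d$ elements. A label can only grow when we pass to a face of $\sigma$ or increase $k$. Hence
$$
\mathcal C^k=\bigoplus_\sigma\ \sigma\otimes W_{S^k(\sigma)}
$$
is a quotient of the singular chain complex of $X^k$ with coefficients in $\Lambda^s\mathbb R^d$, and inclusion induces chain maps $\mathcal C^k\to\mathcal C^{k+1}$. Let $\rho$ be the rank of $H_s(\mathcal C^0)\to H_s(\mathcal C^{r+1})$.

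**Step 2.** We show that $\rho\le\sum_{k=0}^r\binom{d-k}{s}\beta_k$.

The simplices with $|S^k(\sigma)|\ge j$ span a subcomplex $\mathcal C^k_j$ of $\mathcal C^k$. They also span a subcomplex $D^k_j$ of the real singular chains. The $j$-fold intersections of the $X^k_i$ form an open cover of $X^k_{\ge j}$. By the theorem on small simplices [19, Proposition 2.21] and the five lemma, $D^k_j/D^k_{j+1}$ computes the homology of the pair $(X^k_{\ge j},X^k_{\ge j+1})$.

In this quotient, a face of a simplex either has the same label or is zero. Sorting the simplices by their labels therefore gives direct sums of complexes
$$
D^k_j/D^k_{j+1}=\bigoplus_{|S|=j}D^k_S,\qquad \mathcal C^k_j/\mathcal C^k_{j+1}=\bigoplus_{|S|=j}D^k_S\otimes W_S .
$$
For the same reason, the passage from $k$ to $k+1$ respects these sums. Consequently, the map
$$
H_s(\mathcal C^k_k/\mathcal C^k_{k+1})\to H_s(\mathcal C^{k+1}_k/\mathcal C^{k+1}_{k+1})
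$$
has rank $\binom{d-k}{s}\beta_k$.

Let $\rho_k$ be the rank of $H_s(\mathcal C^k_k)\to H_s(\mathcal C^{r+1})$. The kernel of $H_s(\mathcal C^k_k)\to H_s(\mathcal C^{k+1}_k/\mathcal C^{k+1}_{k+1})$ has codimension at most $\binom{d-k}{s}\beta_k$. By the exact sequence of the pair $(\mathcal C^{k+1}_k,\mathcal C^{k+1}_{k+1})$, the image of this kernel in $H_s(\mathcal C^{r+1})$ lies in the image of $H_s(\mathcal C^{k+1}_{k+1})$. Thus
$$
\rho_k\le\binom{d-k}{s}\beta_k+\rho_{k+1}.
$$
Since $\rho_0=\rho$ and $\mathcal C^{r+1}_{r+1}=0$, the claim follows.

**Step 3.** We construct cycles in $\mathcal C^0$. For $\mathbf i=(i_1,\dots,i_s)\in[n]^s$, let $u^j$ be the indicator vector of $\{i_1,\dots,i_j\}$, with $u^0=0$. Let $\sigma_{\mathbf i}$ be the composition of $\iota$ with the affine simplex $[u^0,\dots,u^s]$ in $K$. For $w\in\mathbb R^n$ with $\sum_iw_iv_i=0$ put
$$
\Gamma_w=\sum_{\mathbf i\in[n]^s}w_{i_1}\cdots w_{i_s}\ \sigma_{\mathbf i}\otimes v_{i_1}\wedge\dots\wedge v_{i_s}.
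$$
Its boundary vanishes for the following reasons.

- The face omitting $u^0$ lies in $X^0_{i_1}$ by (i), so its coefficient is zero in $\mathcal C^0$.
- For $0<j<s$, exchanging $i_j$ and $i_{j+1}$ preserves the face omitting $u^j$ and changes the sign of the wedge product. These terms cancel.
- The face omitting $u^s$ does not depend on $i_s$. Summation over $i_s$ produces the factor $\sum_iw_iv_i=0$.

**Step 4.** We construct functionals which separate these cycles. Let $\alpha\in\mathbb R^n$. By (ii) there is a map $p:X^{r+1}\to\mathbb R^d$, not necessarily continuous, such that $v_i^Tp(z)=\alpha_i$ whenever $z\in X^{r+1}_i$. For a singular $s$-simplex $\sigma$, let $p_0,\dots,p_s$ be the values of $p$ at its vertices. Put
$$
\Omega_\alpha(\sigma\otimes\omega)=\big\langle\omega,\ (p_1-p_0)\wedge\dots\wedge(p_s-p_{s-1})\big\rangle,
$$
where the inner product of two wedge products is the determinant of the pairwise inner products.

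If $i\in S^{r+1}(\sigma)$, all differences $p_j-p_{j-1}$ are orthogonal to $v_i$. So $\Omega_\alpha$ is well defined on $\mathcal C^{r+1}$. Moreover,
$$
(p_1-p_0)\wedge\dots\wedge(p_s-p_{s-1})=\sum_{j=0}^s(-1)^j\,p_0\wedge\dots\wedge\widehat{p_j}\wedge\dots\wedge p_s .
$$
Hence the alternating sum of this expression over the faces of an $(s+1)$-simplex is zero. Thus $\Omega_\alpha$ vanishes on boundaries and is a functional on $H_s(\mathcal C^{r+1})$.

For the simplex $\sigma_{\mathbf i}$ we have $v_{i_j}^Tp_l=\alpha_{i_j}$ for all $l\ge j$. The matrix $\big(v_{i_j}^T(p_l-p_{l-1})\big)_{j,l}$ is therefore triangular, and
$$
\Omega_\alpha(\Gamma_w)=\sum_{\mathbf i\in[n]^s}\ \prod_{j=1}^s w_{i_j}\big(\alpha_{i_j}-v_{i_j}^Tp_{j-1}\big).
$$
Here $p_{j-1}$ depends only on $i_1,\dots,i_{j-1}$. We sum over $i_s$, then over $i_{s-1}$, and so on. Each summation gives the factor $w^T\alpha$, so
$$
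\Omega_\alpha(\Gamma_w)=(w^T\alpha)^s .
$$
The admissible $w$ form a space of dimension $n-d$. The $s$-th powers of its linear forms span a space of polynomials in $\alpha$ of dimension $\binom{n-d+s-1}{s}=\binom{n-r-1}{s}$. Hence the classes of the $\Gamma_w$ span a subspace of $H_s(\mathcal C^{r+1})$ of at least this dimension, and $\rho\ge\binom{n-r-1}{s}$. Together with Step 2, this proves the lemma. ∎

We apply Lemma 2 to the test problem
$$
f(x)=\tfrac12\|x-a\|^2,\qquad P=Q=\emptyset,\qquad a_i\ne0\ \text{ for all } i\in[n]. \tag{4}
$$
The M-stationary points of $\mathrm{CCOP}(d)$ are then the vectors $a_S$ with $|S|\le d$, and all of them are nondegenerate. Fix $0<\delta\le\frac13\min_i|a_i|$. Let $U_S=\{x\mid\|x-a_S\|_\infty<\delta\}$, and let $U$ be the union of the $U_S$ with $|S|\le d$.

**Theorem 2 (Weighted Morse inequality).** *Apply any $(s,d)$-regularization to (4). There is $t_0>0$ with the following property. Let $t<t_0$, and let all KKT points of $\mathcal P(t)$ with $x\in U$ be nondegenerate. Denote by $N(S)$ the number of those with $x\in U_S$ and quadratic index $s$. Then*
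$$
\sum_{|S|\le r}\binom{d-|S|}{s}N(S)\ \ge\ \binom{n-r-1}{s}.
$$

*Proof.* Write $\Phi=f+\phi_t$, which is nonnegative on $Z_t$.

**Step 1.** We set up the covering. By A2, the map $\iota(u)=(x,y_t(x))$ with $x_i=a_iu_i$ sends $K$ continuously into $Z_t$. There is a constant $L_0$, independent of $t$, such that for small $t$ we have $\Phi<L_0$ on $\iota(K)$ and at all KKT points with $x\in U$. The first bound comes from A2. If the second failed, there would be KKT points with $t\to0$, convergent $x^t$ and $\phi_t\to\infty$, contrary to A4.

Put $L_{k+1}=(2n+2)L_k$, and fix $\frac23=\tau_0>\tau_1>\dots>\tau_{r+1}=\frac13$. Define
$$
X^k=\{(x,y)\in Z_t\mid\Phi(x,y)<L_k\},\qquad X^k_i=\{(x,y)\in X^k\mid x_i/a_i>\tau_k\}.
$$
Condition (i) of Lemma 2 holds. On $X^{r+1}$, both $x$ and $\phi_t$ are bounded independently of $t$. So A3 gives condition (ii) for small $t$.

**Step 2.** We change the objective without changing its M-stationary points. Let $0\le k\le r$. Take a smooth nonincreasing function $\theta_k$ which equals $1$ on $(-\infty,\tau_{k+1}]$ and $0$ on $[\tau_k,\infty)$. Put
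$$
f_k(x)=f(x)+2L_k\sum_{i=1}^n\theta_k(x_i/a_i),\qquad \Phi_k=f_k+\phi_t .
$$
With $u=x_i/a_i$ we have $a_i\,\partial_if_k(x)=a_i^2(u-1)+2L_k\theta_k'(u)$. This is negative for $u<1$, zero for $u=1$ and positive for $u>1$. Hence $f_k$ has the same M-stationary points as $f$.

The function $f_k$ does not depend on $t$. By A4, for small $t$ every KKT point of $\Phi_k$ on $Z_t$ with $\Phi_k\le L_{k+1}$ has $x\in U_S$ for some $|S|\le d$. For $x\in U_S$ we have
$$
\Phi_k=\Phi+2(n-|S|)L_k .
$$
Such a point is thus a KKT point of $\mathcal P(t)$, and it is nondegenerate with the same index for both functions. By the choice of $L_0$, its value satisfies
$$
2(n-|S|)L_k\ \le\ \Phi_k\ <\ \big(2(n-|S|)+1\big)L_k. \tag{5}
$$

**Step 3.** For $j\in\{k,k+1\}$ let
$$
V_j=\{z\in Z_t\mid\Phi_k(z)\le(2(n-j)+1)L_k\}.
$$
These sets are compact by A1. We claim that $X^k_{\ge j}\subset V_j\subset X^{k+1}_{\ge j}$. On $X^k_{\ge j}$ we have $\Phi<L_k$, and at most $n-j$ of the terms $\theta_k(x_i/a_i)$ are nonzero. This gives the first inclusion. On $V_j$ we have $\Phi<L_{k+1}$, and at most $n-j$ of these terms equal one. This gives the second.

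Hence the map defining $\beta_k$ factors through $H_s(V_k,V_{k+1})$. By (5), no KKT point lies on either of the two levels, and those between the levels have $|S|=k$. Theorem 1 yields
$$
\beta_k\le\dim H_s(V_k,V_{k+1})\le\sum_{|S|=k}N(S).
$$
Now Lemma 2 gives the assertion. ∎

**Remark 1 (Total number of saddle points).** All weights in Theorem 2 are at most $\binom ds$. Under its assumptions, $\mathcal P(t)$ therefore has at least
$$
\binom{n-d+s-1}{s}\Big/\binom ds\ \ge\ \Big(\frac{n-d}{d}\Big)^s
$$
saddle points of index $s$. This is at least $2^s$ for every $d\le n/3$.

The continuity required in A2 cannot be dropped.

**Example 1 (Necessity of a continuous lift).** Let $\phi_t=0$, and let $Z_t$ be given by $y_i(1-y_i)=0$ and $-t\le x_iy_i\le t$ for $i\in[n]$, and by $\sum_iy_i\ge n-s-\frac12$. Then A1, A3 and A4 hold, and A2 holds with a discontinuous map. The test problem splits into one strictly convex problem for each binary $y$. For small $t$, all its KKT points are nondegenerate minimizers. ∎

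## 4 Scholtes-type regularization with relaxed sparsity

For the construction, let $s\le d\le2s$, so that $0\le r\le s$. Put $\ell_j=2$ for $1\le j\le r$ and $\ell_j=1$ for $r<j\le s$. We call a set $I=\{i_0<\dots<i_s\}\subset[n]$ *spread* if $i_j-i_{j-1}\ge\ell_j$ for all $j$. With $M=2n^2$ and $\epsilon=8^{-n}$ define
$$
\pi_I(y)=\epsilon^{\,\sum_{i\in I}(y_i+i)-M},\qquad \psi(y)=\sum_{I\text{ spread}}\pi_I(y).
$$
Let $c_i=\gamma2^i$ with an arbitrary $\gamma>0$. Our regularization is
$$
\begin{array}{rl}
\mathcal S_d(t):\quad \min\limits_{x,y}\ f(x)+c^Ty\quad\text{s.t.}& h(x)=0,\quad g(x)\ge0,\quad \psi(y)\le1,\\[2pt]
& -t\le x_iy_i\le t,\quad 0\le y_i\le M,\quad i=1,\dots,n.
\end{array}
$$
It has as many variables and constraints as $\mathcal S(t)$. The function $\psi$ is smooth and convex. It can be evaluated with $O(ns)$ operations, since $\psi=\epsilon^{-M}F_s(n)$, where
$$
F_0(i)=\sum_{k\le i}\epsilon^{y_k+k},\qquad F_j(i)=F_j(i-1)+\epsilon^{y_i+i}F_{j-1}(i-\ell_j),
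$$
and $F_j(i)=0$ for $i\le0$.

The zero patterns of $y$ at limits of KKT points will be the following sets.

**Definition 4 (Block set).** A *block set* is a union $B=B_1\cup\dots\cup B_s\subset[n]$ of intervals $B_j=\{b_j,\dots,b_j+\ell_j-1\}$ with $b_{j+1}\ge b_j+\ell_j$. We put
$$
R(B)=\{b_j\mid b_j<\max([n]\setminus B)\},
$$
and for $S\subset[n]$,
$$
\mathcal B(S)=\{B\text{ block set}\mid B\setminus R(B)\subset S\subset B\}.
$$

A block set thus consists of $r$ adjacent pairs followed by $s-r$ single elements. It has $d$ elements and determines its blocks.

**Lemma 3 (Block sets).**

*a) A block set $B$ contains no spread set. For $v\notin B$, there is a componentwise smallest spread set $I_v\subset B\cup\{v\}$. It contains $v$, and its elements below $v$ are exactly the $b_j<v$.*

*b) If $A\subset[n]$ contains no spread set, then $R(B)\subset A\subset B$ for some block set $B$.*

*c) For every $S$ we have $|\mathcal B(S)|\le\binom{n-2r-1}{s-r}$.*

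*d) We have $\sum_{|S|=r}|\mathcal B(S)|=\binom{n-r-1}{s}$.*

*Proof.* a) For a spread subset of $B$, induction gives $i_{j-1}\ge b_j$ and hence $i_j>\max B_j$ for $j=1,\dots,s$. For $j=s$ this is impossible.

Now let $B_1,\dots,B_k$ be the blocks to the left of $v$. For a spread subset of $B\cup\{v\}$, the same induction gives $i_{j-1}\ge b_j$ for $j\le k$, and $i_k\ge v$. The spread set
$$
\{b_1,\dots,b_k,\ v,\ \max B_{k+1},\dots,\max B_s\}
$$
attains these bounds. The componentwise minimum of spread sets is spread, and a) follows.

b) Let $i_0=\min A$ and $i_j=\min\{i\in A\mid i\ge i_{j-1}+\ell_j\}$, where $\min\emptyset=\infty$. By assumption, $i_s=\infty$. The numbers
$$
b_j=\min\{i_{j-1},\ n+1-\ell_j-\dots-\ell_s\}
$$
define a block set $B$. For each $j$, either $b_j=i_{j-1}\in A$, or the blocks $B_j,\dots,B_s$ fill $\{b_j,\dots,n\}$. Hence $R(B)\subset A$. Every $i\in A$ satisfies $i_{j-1}\le i<i_{j-1}+\ell_j$ for some $j$, and in both cases this implies $i\in B$.

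c) Let $B\in\mathcal B(S)$ and $v=\max([n]\setminus B)$. Then $v\notin S$ and $\{v+1,\dots,n\}\subset B\setminus R(B)\subset S$. So $v$ is determined by $S$.

For $j\le r$ we have $\max B_j\in B\setminus R(B)\subset S$. Since $S\subset B$, this element is the largest one of $S\setminus(B_{j+1}\cup\dots\cup B_s)$. Hence $B$ is determined by $S$ and its $s-r$ single elements.

If $n-v\ge s-r$, the single elements are fixed. Otherwise they are $v+1,\dots,n$ together with $s-r-(n-v)$ elements of $\{2r+1,\dots,v-1\}$. The number of choices is at most
$$
\binom{v-2r-1}{n-d-1}\le\binom{n-2r-1}{n-d-1}=\binom{n-2r-1}{s-r}.
$$

d) We have $|B\setminus R(B)|\ge r$, with equality if and only if $n\notin B$. So the sum counts every block set in $[n-1]$ once, and no other. Shrinking each pair to a point shows that there are $\binom{n-1-r}{s}$ of them. ∎

Next we describe the auxiliary variables. Let $Y=\{y\in[0,M]^n\mid\psi(y)\le1\}$.

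**Lemma 4 (Auxiliary variables in $\mathcal S_d$).**

*a) LICQ holds on $Y$, and $\mathcal N(y)$ contains no spread set for $y\in Y$.*

*b) For every block set $B$ there are $y^B\in Y$ and $\kappa^B>0$ with $\mathcal N(y^B)=B$, $\psi(y^B)=1$ and all $y_i^B<M$, such that $\zeta^B=c+\kappa^B\nabla\psi(y^B)$ satisfies*
$$
\zeta^B_i=0\ \text{ for } i\notin B,\qquad \zeta^B_i<0\ \text{ for } i\in R(B),\qquad \zeta^B_i>0\ \text{ for } i\in B\setminus R(B).
$$
*Moreover, $D^2\psi$ is everywhere positive definite on the subspace $\{w\mid w_B=0\}$.*

*c) If $R(B)\subset A\subset B$, then $y^B$ is the only minimizer of $c^Ty$ on $\{y\in Y\mid y_A=0\}$.*

*Proof.* We may assume $\gamma=1$. If $\psi(y)\le1$, then for every spread set $I$,
$$
\sum_{i\in I}y_i\ \ge\ M-\sum_{i\in I}i\ \ge\ n^2. \tag{6}
$$

a) The second claim follows from (6). If $\psi(y)=1$, some $I$ has $\pi_I(y)\ge2^{-n}>\epsilon$. This forces $y_i<M$ for all $i\in I$. By (6), some $i\in I$ has $y_i>0$. Neither bound on this variable is active, and $\partial_i\psi(y)<0$. So LICQ holds.

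b) Minimize $c^Ty$ subject to $y_B=0$ and $\psi(y)\le1$ only. This problem is feasible, because every spread set meets $[n]\setminus B$. By (6) for $I_v$, its feasible points satisfy $y_v\ge n^2$ for all $v\notin B$. Hence a minimizer $y^B$ exists, and $\psi(y^B)=1$.

Since $\partial_v\psi<0$ for $v\notin B$, there is a Lagrange multiplier $\kappa^B$. With $\hat\kappa=\kappa^B\ln(1/\epsilon)$ and $\pi_I=\pi_I(y^B)$, it satisfies
$$
2^v=\hat\kappa\sum_{I\ni v}\pi_I\quad\text{for all } v\notin B. \tag{7}
$$
Summing over $v\notin B$ gives $0<\hat\kappa<2^{n+1}$.

Call a spread set *minor* if it is none of the $I_v$. A minor set $I$ has $\pi_I\le\epsilon$. Indeed, if $I\setminus B=\{v\}$, then $\sum_{i\in I}i\ge\sum_{i\in I_v}i+1$, so $\pi_I\le\epsilon\,\pi_{I_v}\le\epsilon$. If $|I\setminus B|\ge2$, then $\sum_{i\in I}y_i^B\ge2n^2=M$. Therefore
$$
\hat\kappa\sum_{I\text{ minor}}\pi_I\le2^{n+1}\,2^n\,8^{-n}=2^{1-n},
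$$
and (7) yields $2^v-2^{1-n}\le\hat\kappa\,\pi_{I_v}\le2^v$. In particular $\pi_{I_v}>2^{-n-1}>\epsilon$. This implies $y^B_v<M$, so $y^B\in Y$.

For $i\in B$, these estimates show that $\zeta^B_i=2^i-\hat\kappa\sum_{I\ni i}\pi_I$ differs by at most $n2^{1-n}\le1$ from
$$
2^i-\sum_{v\notin B:\ i\in I_v}2^v .
$$
By Lemma 3a), this sum contains a term with $v>i$ if and only if $i\in R(B)$. So the displayed number is at most $-2$ for $i\in R(B)$, and at least $2$ otherwise. This proves the claimed signs.

Finally, for $w_B=0$ and every $y$,
$$
w^TD^2\psi(y)w=(\ln\epsilon)^2\sum_I\pi_I(y)\Big(\sum_{i\in I}w_i\Big)^2\ge(\ln\epsilon)^2\sum_{v\notin B}\pi_{I_v}(y)\,w_v^2 .
$$

c) Let $y\in Y$ with $y_A=0$. Convexity gives $\nabla\psi(y^B)^T(y-y^B)\le\psi(y)-1\le0$. Thus
$$
c^T(y-y^B)\ \ge\ (\zeta^B)^T(y-y^B)=\sum_{i\in B\setminus A}\zeta_i^By_i\ \ge\ 0 .
$$
Equality forces $y_B=0$ and $\nabla\psi(y^B)^T(y-y^B)=0$. Strict convexity of $\psi$ on $\{y_B=0\}$ then gives $y=y^B$. ∎

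By Lemmas 3b) and 4, every $s$-element set lies in some $\mathcal N(y^B)$, and $|\mathcal N(y)|\le d$ on $Y$. Lemma 1 shows that $\mathcal S_d(t)$ is an $(s,d)$-regularization.

Every feasible point of $\mathrm{CCOP}(s)$ extends to a feasible point of $\mathcal S_d(t)$. At a global minimizer of $\mathcal S_d(t)$, the value of $f$ therefore exceeds the optimal value of $\mathrm{CCOP}(s)$ by at most $\gamma2^{n+1}M$. This error can be made arbitrarily small by the choice of $\gamma$.

We now determine all KKT points near a nondegenerate M-stationary point.

**Theorem 3 (KKT points of $\mathcal S_d$).** *Let $s\le d\le 2s$. Let $\bar x$ be a nondegenerate M-stationary point of $\mathrm{CCOP}(d)$ with support $S$ and M-index $m$. There is a neighborhood $U$ of $\bar x$ such that, for all small $t$, exactly $|\mathcal B(S)|$ KKT points of $\mathcal S_d(t)$ have $x\in U$. They converge to the points $(\bar x,y^B)$, $B\in\mathcal B(S)$, and they are nondegenerate with quadratic index $m$.*

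*Proof.* For $x$ near $\bar x$, the KKT equations are (2) with
$$
\xi=\nabla f(x)-\sum_{p\in P}\lambda_p\nabla h_p(x)-\sum_{q\in Q_0(\bar x)}\mu_q\nabla g_q(x),\qquad \zeta=c+\kappa\nabla\psi(y)+\omega .
$$
Here $\mu,\kappa,\omega\ge0$ are complementary to $g\ge0$, $\psi\le1$ and $y_i\le M$, respectively. Further, $\eta_i\ne0$ is allowed only if $x_iy_i=t\operatorname{sgn}\eta_i$. Thus (3) holds, and for each $i$ one of two cases occurs:

- (I) $\eta_i=0$, $\xi_i=0$, $\zeta_i\ge0$ and $y_i\zeta_i=0$,
- (II) $\eta_i\ne0$, $\xi_i\ne0$, $\zeta_i<0$ and $x_iy_i=-t\operatorname{sgn}\xi_i$.

**Step 1.** We identify the possible limits. Consider KKT points with $t\to0$ and $x^t\to\bar x$. Along a subsequence, $y^t\to\bar y$, and $A=\mathcal N(\bar y)$ contains $S$.

The multipliers $(\lambda,\mu,\kappa,\omega)$ are bounded. Otherwise we divide (3) by their norm and pass to a limit. This gives multipliers of active constraints, not all zero, such that $\sum_p\lambda_p\nabla h_p(\bar x)+\sum_q\mu_q\nabla g_q(\bar x)$ vanishes on $S$ and $\kappa\nabla\psi(\bar y)+\omega$ vanishes outside $A$. That contradicts NDM1 or Lemma 4a).

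So we may assume that the multipliers converge. By (3), the limit of $\xi$ vanishes on $S$. By NDM1, $(\lambda,\mu)\to(\bar\lambda,\bar\mu)$ and $\xi\to\bar\xi$. Likewise, the limit of $\zeta$ vanishes outside $A$. Hence $\bar y$ satisfies the KKT conditions of the convex problem of minimizing $c^Ty$ on $\{y\in Y\mid y_A=0\}$. Lemmas 3b) and 4 give $\bar y=y^B$ for a block set $B$. It follows that $A=B$, that $\omega=0$ for small $t$, and that $\kappa\to\kappa^B$ and $\zeta\to\zeta^B$.

For small $t$, case (II) holds for $i\notin S$ by NDM3, and for $i\in R(B)$ because $\zeta_i^B<0$. For $i\in B\setminus R(B)$ we have $\zeta_i^B>0$, so case (I) holds with $y_i=0$. In particular $B\setminus R(B)\subset S$, that is, $B\in\mathcal B(S)$.

**Step 2.** We prove existence and uniqueness. Fix $B\in\mathcal B(S)$, and put $\omega=0$ and $\tau=\sqrt t$. By Step 1, NDM2 and (3), the KKT points converging to $(\bar x,y^B)$ satisfy
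$$
h(x)=0,\qquad g_q(x)=0\ \text{ for } q\in Q_0(\bar x),\qquad \psi(y)=1, \tag{8}
$$
and
$$
\begin{array}{lll}
x_i=-\tau^2\operatorname{sgn}(\bar\xi_i)/y_i, & \zeta_i=-\tau^2|\xi_i|/y_i^2, & i\notin B,\\[3pt]
\xi_i=0, & y_i=0, & i\in B\setminus R(B),\\[3pt]
\xi_i=\tau^2\zeta_i/(x_i|x_i|), & y_i=\tau^2/|x_i|, & i\in R(B)\cap S,\\[3pt]
x_i=-\tau\operatorname{sgn}(\bar\xi_i)\sqrt{|\zeta_i/\xi_i|},\quad & y_i=\tau\sqrt{|\xi_i/\zeta_i|},\quad & i\in R(B)\setminus S .
\end{array} \tag{9}
$$
This is a square system in $(x,y,\lambda,\mu,\kappa)$ with parameter $\tau$. It is of class $C^1$ near $(\bar x,y^B,\bar\lambda,\bar\mu,\kappa^B)$ and $\tau=0$, since all denominators and all arguments of absolute values are nonzero there.

For $\tau=0$ it splits into two independent systems:
$$
h(x)=0,\quad g_q(x)=0\ \ (q\in Q_0(\bar x)),\quad x_{[n]\setminus S}=0,\quad \xi_S=0,
$$
$$
\psi(y)=1,\quad y_B=0,\quad \zeta_{[n]\setminus B}=0 .
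$$
Each is the Lagrange system of an equality-constrained problem with independent constraint gradients and nonsingular reduced Hessian. For the first this follows from NDM1 and NDM4, and for the second from Lemma 4. Hence the Jacobian is nonsingular. The implicit function theorem gives a locally unique solution for all small $\tau$.

For small $\tau>0$ this solution is a KKT point with strict complementarity. Indeed, $\mu>0$ and $\kappa>0$, and the remaining $g_q$ and the upper bounds on $y$ stay inactive. For $i\in B\setminus R(B)$ we take $\eta_i=0$ and $\nu_i=\zeta_i>0$. For all other $i$, (9) gives $y_i>0$, $\xi_i\neq 0$, $x_iy_i=-t\operatorname{sgn}\xi_i$ and $x_i\xi_i=y_i\zeta_i$. There we take $\nu_i=0$ and $\eta_i=-\xi_i/y_i$.

We have obtained one branch of KKT points for each $B\in\mathcal B(S)$. By Step 1, no sequence of KKT points outside these branches can have $t\to0$ and $x^t\to\bar x$. This gives the neighborhood $U$ and the count.

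**Step 3.** We verify LICQ and compute the index. Put $E=B\setminus S$. For each $i$, exactly one of the constraints $y_i\ge0$ and $\pm x_iy_i\le t$ is active. After rescaling, its gradient converges to
$$
(e_i,0)\ \text{ for } i\notin B,\qquad (0,e_i)\ \text{ for } i\in S,\qquad \big(e_i,(\zeta_i^B/\bar\xi_i)e_i\big)\ \text{ for } i\in E .
$$
For $i\in E$ we used $x_i/y_i=\zeta_i/\xi_i$.

Add to these vectors the limits of the gradients of (8), and the vectors $(0,e_i)$, $i\in E$. The resulting family is linearly independent. This follows from NDM1 for the $x$-components, and then from $\partial_v\psi<0$, $v\notin B$, for the $y$-components. In particular, LICQ holds for small $t$.

The independence also shows that the tangent space at the KKT point has a basis of vectors $(u,w)$ which converges for $t\to0$ and consists of two groups. The first group spans the tangent vectors with $w_E=0$. It converges to a basis of
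$$
\mathcal T_0=\mathcal T_{\bar x}\times\{w\mid w_B=0,\ \nabla\psi(y^B)^Tw=0\}.
$$
The second group has $w_E=e_i$ for $i\in E$.

The Hessian of the Lagrange function is the quadratic form
$$
u^T\big(D^2L(\bar x)+o(1)\big)u+\kappa\,w^TD^2\psi(y)w+2\sum_{i=1}^n\eta_iu_iw_i .
$$
For $i\notin E$, the multiplier $\eta_i$ is bounded. It equals $-\xi_i/y_i$ for $i\notin B$, and $0$ or $-\zeta_i/x_i$ for $i\in S$. Moreover, $u_i$ or $w_i$ vanishes identically on $\mathcal T_0$.

For $i\in E$, tangency means $y_iu_i+x_iw_i=0$. Hence $2\eta_iu_iw_i=2(\zeta_i/y_i)w_i^2$, and $\zeta_i/y_i\to-\infty$.

In the chosen basis, the restricted Hessian therefore has the form
$$
\begin{pmatrix}H_t&O(1)\\ O(1)&O(1)-\Delta_t\end{pmatrix},
$$
where $\Delta_t$ is diagonal of size $|E|$ with entries tending to $+\infty$. The block $H_t$ converges to the matrix of $u^TD^2L(\bar x)u+\kappa^Bw^TD^2\psi(y^B)w$ on $\mathcal T_0$. By NDM4 and Lemma 4b), this limit is nonsingular with $QI$ negative eigenvalues.

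The Schur complement of $H_t$ is $O(1)-\Delta_t$, which is negative definite for small $t$. So the KKT point is nondegenerate, and its quadratic index is $QI+|E|=QI+d-|S|=m$. ∎

The simplest case already shows how the saddle points are separated.

**Example 2 (The case $s=1$).** Consider the test problem (4). For $d=1$ we have $|\mathcal B(\emptyset)|=n-1$, so $n-1$ saddle points converge to the origin in their $x$-components. For $d=2$ the block sets are the pairs $\{i,i+1\}$, and no KKT point converges to the origin. Instead, there is one saddle point near each of the points $a_ie_i$, $2\le i\le n-1$. ∎

We can now combine the lower bound with the construction.

**Theorem 4 (Least multiplicity).** *Let $1\le s\le d<n$ and $r=d-s$.*

*a) If $d\le2s$, then $\mathcal S_d(t)$ satisfies the inequality of Theorem 2 with equality for all small $t$.*

*b) If $d\le2s$, then*
$$
\binom{n-r-1}{s}\Big/\binom{n+d}{r}\ \le\ \mathfrak m(n,s,d)\ \le\ \binom{n-2r-1}{2s-d}.
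$$
*If also $n>5s$, then*
$$
3^{-s}\binom{n-2r-1}{2s-d}\ \le\ \mathfrak m(n,s,d)\ \le\ \binom{n-2r-1}{2s-d}.
$$

*c) If $d\ge2s$, then $\mathfrak m(n,s,d)=1$. If $d<2s$ and $n\ge3s^2$, then $\mathfrak m(n,s,d)>1$.*

*Proof.* a) By A4, the KKT points with $x\in U_S$ converge to $a_S$ in their $x$-components, so Theorem 3 describes all of them. The M-index of $a_S$ is $d-|S|$. Hence $N(S)=|\mathcal B(S)|$ for $|S|=r$, and $N(S)=0$ otherwise. For $|S|=r$ the weight is $\binom ss=1$, and Lemma 3d) gives equality.

b) The upper bound follows from Theorem 3 and Lemma 3c), since $s-r=2s-d$.

For the lower bound, take a regularization of multiplicity $\mathfrak m=\mathfrak m(n,s,d)$. For small $\delta$ and $t$, Theorem 2 applies with $N(S)\le\mathfrak m$. Using $\binom{d-k}{s}=\binom{d-k}{r-k}\le\binom d{r-k}$, we get
$$
\binom{n-r-1}{s}\le\mathfrak m\sum_{k=0}^r\binom nk\binom{d}{r-k}=\mathfrak m\binom{n+d}{r}.
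$$
Next we use
$$
\binom{n-r-1}{s}\binom sr=\binom{n-r-1}{r}\binom{n-2r-1}{s-r},\qquad \frac{\binom{n-r-1}{r}}{\binom{n+d}{r}}\ge\Big(\frac{n-2r}{n+s+1}\Big)^r .
$$
They give
$$
\mathfrak m\ \ge\ \frac{\binom{n-2r-1}{s-r}}{\binom sr}\Big(\frac{n-2r}{n+s+1}\Big)^r. \tag{10}
$$
For $n>5s$ the last factor is at least $2^{-r}$. Since $2^r\binom sr\le3^s$, the claim follows.

c) Let $d\ge2s$. Then $\mathcal S_{2s}(t)$ is also an $(s,d)$-regularization. By Theorem 3 and Lemma 3c), a nondegenerate M-stationary point with at most $2s$ nonzero entries generates at most one KKT point, which is nondegenerate. Near a point with more nonzero entries there are no feasible points for small $t$. So $\mathfrak m\le1$, and Theorem 2 excludes $\mathfrak m=0$.

Now let $d<2s$ and $n\ge3s^2$. For $s=1$, part b) gives $\mathfrak m=n-1>1$. For $s\ge2$ we have $r\le s-1$ and $n-2r-1>3s$. The first factor in (10) is then at least $(n-2r-1)/s>3$. The second is at least $(1-1/s)^{s-1}>\frac13$. Hence $\mathfrak m>1$. ∎

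For $d=s$, both bounds in Theorem 4b) equal $\binom{n-1}{s}$, the number known from [5, 6, 7].

## Conclusions

Within the class of Definition 2, the multiplication of saddle points found in [6, 7] can be reduced only by giving up sparsity. For fixed $s\le d\le2s$ the least multiplicity has the order $n^{2s-d}$, and a Scholtes-type regularization of the same size as $\mathcal S(t)$ attains this order. For $n\ge3s^2$, doubling the sparsity is necessary and sufficient for every nondegenerate M-stationary point to generate at most one KKT point, this point being nondegenerate. The relaxation separates the saddle points from each other. By Remark 1, their total number on the test problem stays exponential in $s$ for all $d\le n/3$.

Some questions remain open. For fixed $s<d<2s$ and $n\to\infty$, our bounds on the multiplicity differ by the factor $\binom{s}{d-s}$, and we do not know the exact constant. The lower bound does not cover regularizations which violate LICQ or have degenerate KKT points on the test problem. Finally, the constants in $\mathcal S_d(t)$ were chosen to keep the proofs short, and we make no claim about its numerical performance.
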